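# A Corrected Soundness Theorem for Timed Game Abstractions, with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sloth and Wisniewski abstract a control system by a timed game whose clocks are updated affinely when the control changes. This paper proves soundness of their abstraction from one inequality: the fraction of a slice that the state has traversed lies between two normalized clocks. As in their work, the controls are transversal to the partition and sliding solutions are excluded.

The original theorem is false as printed, and two corrections are made. Soundness from whole cells, proved at all positive times, requires a different initial clock value. The timing conditions are necessary and sufficient for preserving the inequality, but only sufficient for soundness. An example shows that both corrections are needed.

## 1. Introduction

Timed games allow controllers to be designed for requirements on reachability and timing. Such a design carries over to a continuous plant when the game is sound, that is, when it reaches every cell that the plant reaches, at the same time and under the same strategy.

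Maler and Batt [5] use clocks to measure the time that a continuous system spends in slices of its state space. Sloth and Wisniewski form the slices from level sets of Lyapunov functions, and give a sufficient condition for soundness of autonomous systems [9, Proposition 7]. Their main result for control systems is [8, Theorem 1]. Its proof bounds the change of a partitioning function by signed sums over the switching history, and derives four inequalities from these sums. An induction with four sign cases, two of which are written out, then matches the inequalities with the clocks. The argument treats one visit to one slice, with the extremal timing constants. We know of no other proof.

Related ideas come from the study of hybrid automata. A variable whose rate lies in an interval can be tracked by a lower and an upper bound, and these bounds can be rescaled to clocks. This is the method of Henzinger, Kopke, Puri and Varaiya [4]; see also [6, 7], and [3] for nonlinear dynamics. We borrow this idea. The translation in [4] requires a variable to be reinitialized when its rate bounds change, which does not happen at a change of control. No result from these papers is used below.

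In this paper, position in a slice is measured by a number $p\in[0,1]$, oriented along the current flow. In this coordinate the update map of [8] is either the identity or the reflection $p\mapsto1-p$. The clocks therefore enclose $p$ at all times, and the switching history never has to be recorded. The same argument covers all permitted timing constants, any number of slice-families, and passage between cells.

Neither direction of [8, Theorem 1] holds literally, as Example 1 shows. Our main result, Theorem 1, keeps the assumptions of transversality and no sliding, and differs from the printed statement as follows.

- **Sufficiency.** The proof in [8] assumes that the state starts on the boundary through which a slice is entered, with zero clocks. We prove this case. The definition of soundness in [8] allows whole initial cells, and for these, zero clocks can fail. We obtain soundness at all positive times by changing the initial value of one clock in each pair.
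- **Necessity.** A sound game need not satisfy the timing conditions. We prove that they are necessary for the clocks to keep enclosing the state. This makes precise the tangency argument in the remark following [8, Theorem 1].

Section 2 fixes the models, and Sections 3 and 4 recall the partition and the game. Section 5 contains the theorem and its proof, Section 6 gives two examples, and Section 7 concludes.

### 1.1 Notation

We write $\boldsymbol k=\{1,\dots,k\}$. In the timing conditions, a quotient with denominator $0$ or numerator $\infty$ is $\infty$. A finite number divided by $\infty$ is $0$.

## 2. Preliminaries

This section introduces the two models that are compared.

**Definition 1 (Control System).** A control system $\Gamma=(X,U,f)$ is an equation $\dot x=f(x,u)$ with $x\in X\subseteq\mathbb R^n$ and $u\in U$. It is equipped with a finite set $K_U$ of controls $g:X\to U$, for which the fields $f_g(x)=f(x,g(x))$ are locally Lipschitz. For a $C^1$ function $\varphi$, we put $\dot\varphi_g=\langle\nabla\varphi,f_g\rangle$.

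The second model is a timed automaton [1] with two players [2] and general clock updates.

**Definition 2 (Timed Game Automaton).** A timed game automaton consists of locations, real-valued clocks, an invariant for each location, and transitions between locations. A transition carries a guard, a clock update, and an action that is either controllable or uncontrollable.

A *run* is a finite sequence of delays and transitions. During a delay, all clocks increase at rate one. The invariant of the current location must hold throughout the run, and the guard of a transition must hold when it is taken.

Clocks may be negative, since the update of [8] can produce negative values. Remark 1 shows how to avoid this.

## 3. Generation of the Partition

For each $i\in\boldsymbol k$, fix a $C^1$ partitioning function $\varphi^i$ and levels
$$-\infty\le a^i_0<a^i_1<\dots<a^i_{N_i}\le\infty,\qquad N_i\ge2,$$
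with $\varphi^i(X)\subseteq[a^i_0,a^i_{N_i}]$. All levels except the first and the last are called *inner*. A point $x$ lies *on* the level $a^i_h$ if $\varphi^i(x)=a^i_h$.

**Definition 3 (Slice and Cell).** The $i$th slice-family consists of the slices
$$S^i_h=\{x\in X\mid a^i_{h-1}\le\varphi^i(x)\le a^i_h\},\qquad 1\le h\le N_i,$$
each assumed to be the closure of its interior. The width of $S^i_h$ is $\Delta a=a^i_h-a^i_{h-1}$. A cell $e$ is a connected component of an intersection of $k$ slices, one from each family. These slices are denoted $S^1_e,\dots,S^k_e$.

The index $i$ is dropped when only one family is involved. The next definition collects what we need of the conditions on controls in [8, Sections 3 and 5].

**Definition 4 (Admissible Control).** A control $g$ is admissible if, in every family,

1. $\dot\varphi_g\ge0$ throughout $S$ or $\dot\varphi_g\le0$ throughout $S$, for each slice $S$, and
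2. $\dot\varphi_g(x)\neq0$ whenever $x\in X$ lies on an inner level.

All controls in $K_U$ are assumed admissible, and a sign as in item 1 is fixed for each pair $(S,g)$. If it is positive, the lower level of $S$ is the *entry level* and the upper one is the *exit level*. If it is negative, the names are exchanged.

Two slices that share a point $x$ on an inner level both have the sign of $\dot\varphi_g(x)$. That level is therefore the exit level of one and the entry level of the other.

## 4. Generation of the Timed Game

We recall the game of [8], including the update prescribed in its Theorem 1.

**Procedure 1.** For every slice $S$ and control $g$, choose constants $0\le\underline t<\infty$ and $0<\overline t\le\infty$. The game $\mathcal G$ is formed as follows.

- **Locations.** These are the pairs $(e,g)$ of a cell and a control. At $(e,g)$, family $i$ uses the constants of $(S^i_e,g)$.
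- **Clocks.** Each family has a pair of clocks $(c_1,c_2)$.
- **Invariants.** Each family imposes $c_1\le\overline t$.
- **Uncontrollable transitions.** Suppose that $e\cap e'\ne\emptyset$, that $S^i_{e'}$ is the neighbor of $S^i_e$ across its exit level for $g$, and that the other slices agree. Then there is a transition $(e,g)\to(e',g)$. It has the guard $c_2\ge\underline t$ in family $i$, and it resets that pair to $(0,0)$.
- **Controllable transitions.** For $g'\ne g$, there is an unguarded transition $(e,g)\to(e,g')$. With primes marking values at the target, it updates each pair by

$$
(c_1',c_2')=
\begin{cases}
\left(\dfrac{\overline t'}{\overline t}\,c_1,\ \dfrac{\underline t'}{\underline t}\,c_2\right)&\text{if $g,g'$ have the same sign on the slice,}\\[3mm]
\left(\overline t'-\dfrac{\overline t'}{\underline t}\,c_2,\ \underline t'-\dfrac{\underline t'}{\overline t}\,c_1\right)&\text{otherwise.}
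\end{cases}\tag{1}
$$

The procedure in [8] also permits transitions between cells that differ in several families. Additional transitions cannot destroy soundness, and we do not need them.

**Definition 5 (Normalized Clocks).** For each family, put
$$\ell=c_1/\overline t,\qquad r=c_2/\underline t.$$
If $\overline t=\infty$, we call $c_1$ *idle* and put $\ell=0$. If $\underline t=0$, we call $c_2$ *idle* and put $r=1$.

The invariant now reads $\ell\le1$, the guard reads $r\ge1$, and (1) becomes
$$
(\ell',r')=\begin{cases}(\ell,\ r)&\text{for equal signs,}\\(1-r,\ 1-\ell)&\text{for opposite signs.}\end{cases}\tag{2}
$$

Idle clocks arise, for instance, in slices containing an equilibrium, and then (1) may be undefined. In the presence of idle clocks, we use (2) to define the clocks that are not idle at the target, and set the others to zero.

## 5. Properties of the Abstraction

In this section, solutions are split into elementary steps, and each step is shown to preserve one inequality.

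**Definition 6 (Closed Loop).** A strategy $\kappa$ assigns a control to each cell. A solution of $\Gamma_\kappa$ is a continuous curve $x:[0,t]\to X$, $t>0$, with times $0=t_0<\dots<t_N=t$ and cells $e_1,\dots,e_N$. On $[t_{j-1},t_j]$, it stays in $e_j$ and follows $f_{g_j}$, where $g_j=\kappa(e_j)$.

In $\mathcal G_\kappa$, time may pass at $(e,g)$ only if $g=\kappa(e)$, and a controllable transition from $(e,g)$ must lead to $(e,\kappa(e))$. Uncontrollable transitions are not restricted.

Thus there is no sliding and no accumulation of switches. This is our reading of the exclusion of Filippov solutions in [8, Remark 3].

**Definition 7 (Sound Abstraction).** Fix a set of initial cells with union $X_0$. A location is initial if its cell is, and each initial location is given initial clock values. A solution $x:[0,t]\to X$ of $\Gamma_\kappa$ is *covered* if every cell containing $x(t)$ is reached at time $t$ by a run of $\mathcal G_\kappa$ with this initialization. The game is *sound* if, for every $\kappa$, all solutions starting in $X_0$ are covered.

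This is [8, Definition 23] at positive times, with the initial clock values left open. At time zero the initial cells are trivially reached. We do not ask the game to reach, at that instant, cells that merely touch $X_0$.

**Definition 8 (Execution).** A configuration consists of a location $(e,g)$, a point $x\in e$, and clock values. An execution is a finite sequence of the following steps.

- *Flow.* The point follows $f_g$ inside $e$ for some time.
- *Crossing.* The point lies on the exit level of some $S^i_e$, and this level is inner. That slice is replaced by its neighbor across the level, and $e$ by the resulting cell containing $x$.
- *Switch.* The control is changed.

The clocks change as in the corresponding delay or transition of $\mathcal G$, but no guard or invariant is checked.

The following lemma only arranges a solution into such steps, including at corners of cells.

**Lemma 1.** *Let $x:[0,t]\to X$ be a solution of $\Gamma_\kappa$, and let $e_0\ni x(0)$ and $e\ni x(t)$ be cells. Then there is an execution along $x$, of duration $t$, that starts at $(e_0,g_1)$, ends in $e$, and obeys $\kappa$.*

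*Proof.* Suppose that a cell containing $x(t_j)$ differs from $e_j$ in family $i$, where $j\geq1$. Then $x(t_j)$ lies on the inner level between the two slices. The solution arrives there transversally from within $S^i_{e_j}$, so this is its exit level for $g_j$. One crossing for each such family therefore leads from $e_j$ to the given cell.

Likewise, a level separating $e_0$ from $e_1$ is an entry level of $e_1$ for $g_1$, so crossings lead from $e_0$ to $e_1$. Now cross to $e_1$, flow, cross to $e_2$, switch to $g_2$ if $g_2\neq g_1$, and continue in this way. After the last flow, cross to $e$. ∎

**Definition 9 (Progress).** Let $b$ and $b'$ be the entry and exit levels of $(S,g)$. The progress of $x\in S$ is
$$p=\frac{\varphi(x)-b}{b'-b}.$$
If $b'$ is infinite, put $p=0$. If $b$ is infinite, put $p=1$.

In all cases $0\le p\le1$, with $p=0$ on the entry level and $p=1$ on the exit level. Exchanging the two levels replaces $p$ by $1-p$. During a flow, $\dot p=|\dot\varphi_g|/\Delta a$.

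A configuration is called *enclosed* if, in every family,
$$\ell\le p\le r.\tag{3}$$

**Theorem 1.** *Let the controls be admissible, and let $\mathcal G$ be generated by Procedure 1.*

*(a) Every step from an enclosed configuration leads to an enclosed configuration if and only if, for every slice $S$ and control $g$,*
$$
\underline t\le\frac{\Delta a}{\sup_S|\dot\varphi_g|},\qquad
\overline t\ge\frac{\Delta a}{\inf_S|\dot\varphi_g|}.\tag{4}
$$

*(b) If (4) holds, every execution from an enclosed configuration is a run of $\mathcal G$, once the point $x$ is omitted.*

*(c) If (4) holds and each pair of clocks starts at $(0,\underline t)$, then $\mathcal G$ is sound. If (4) holds and all clocks start at zero, then every solution is covered that starts in an initial cell, on the entry levels of its slices for the first control $g_1$.*

*Proof.* (a) Condition (4) says exactly that
$$1/\overline t\ \le\ |\dot\varphi_g|/\Delta a\ \le\ 1/\underline t\quad\text{on }S.\tag{5}$$
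Assume this. Since $0\le p\le1$, an idle clock always satisfies its half of (3). For the other clocks we check the three steps.

- *Flow.* The three terms of (5) are the rates of $\ell$, $p$ and $r$, so their order is kept.
- *Crossing.* In the family concerned, the point is on the entry level of the new slice and the clocks are reset, so $\ell$, $p$ and $r$ become zero. The other families are unaffected.
- *Switch.* For equal signs, $\ell$, $p$ and $r$ are unchanged. For opposite signs, (2) turns (3) into the equivalent inequality $1-r\le1-p\le1-\ell$.

Conversely, assume that flows preserve (3). Let $x$ be an interior point of $S$ that lies on no inner level of any family. A ball around $x$ lies in one cell, so a short flow from $x$ under $g$ is possible. Start it with every normalized clock that is not idle equal to the progress in its family. Comparing right derivatives in (3) at time zero gives (5) at $x$, the inequality for an idle clock being trivial. Such points are dense in $S$ by Definition 3 and item 2 of Definition 4. By continuity, (5) holds on $S$.

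(b) By (a), inequality (3) holds throughout the execution. Hence $\ell\le p\le1$ at all times, which is the invariant. Just before a crossing, $r\ge p=1$ in the family concerned, which is the guard.

(c) The value $(0,\underline t)$ gives $(\ell,r)=(0,1)$, which encloses every point. The value $(0,0)$ encloses every point with $p=0$. In both cases, apply (b) to the execution of Lemma 1. ∎

**Remark 1.** A switch with opposite signs makes a non-idle $c_1$ negative when $r>1$. To keep the clocks nonnegative, replace $c_1$ by $\max(c_1,0)$ after each update. This preserves (3) because $p\ge0$, so the theorem is unchanged. The clock $c_2$ needs no adjustment, since $r\ge p\ge0$.

**Remark 2.** Part (b) allows switches at arbitrary instants and reproduces the whole timed sequence of locations. It therefore also applies to controllers that use clocks or memory.

## 6. Illustrative Examples

The first example shows why the statement in [8] has to be corrected.

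**Example 1.** Let $X=[-2,2]$, $\dot x=-x+u$ and $K_U=\{0\}$. Take $\varphi(x)=x^2$ with levels $-1,1,4$. The cells are $[-2,-1]$, $[-1,1]$ and $[1,2]$. Give the central slice the constants $\underline t=0$ and $\overline t=\infty$, which satisfy (4). On the outer slice, $\Delta a=3$ and $|\dot\varphi_g|$ ranges over $[2,8]$, so (4) reads
$$\underline t\le3/8,\qquad\overline t\ge3/2.$$
Let $X_0=[1,2]$, and start the clocks at zero as in [8]. The reachable set at time $t$ is $[\exp(-t),2\exp(-t)]$.

*Condition (4) is not sufficient with zero clocks.* Take $\underline t=3/8$ and $\overline t=3/2$. Every solution with $1\le x(0)<\exp(1/4)$ is in the interior of the central cell at time $1/4$. The game cannot enter that cell before time $3/8$, so it is not sound.

*Condition (4) is not necessary for soundness.* Take $\underline t=0$ and $\overline t=1$, which violates (4). The reachable set never meets $[-2,-1]$, and it meets $[1,2]$ only for $t\le\ln2<1$. The game can be in $[1,2]$ at every $t\le1$, and in $[-1,1]$ at every $t\ge0$. Hence it is sound. Since $(0,\underline t)=(0,0)$ here, this holds for both initializations.

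The second example shows that, for solutions starting on the entry level, no better bounds follow from the width and the extreme rates alone.

**Example 2.** Let $0<m<M$ and $X=[0,\infty)\times[m,M]$, with a single control giving $\dot x_1=x_2$ and $\dot x_2=0$. Take $\varphi=x_1$ with levels $0,\Delta a,\infty$. Let the first slice be the only initial cell, and start the clocks at zero.

The solution from $(0,M)$ reaches the second cell at time $\Delta a/M$. The solution from $(0,m)$ is still in the first cell at time $\Delta a/m$. Covering both forces $\underline t\le\Delta a/M$ and $\overline t\ge\Delta a/m$, which is (4) for the first slice.

## 7. Conclusion

After normalization, the two clocks of a slice-family are the endpoints of an interval containing the progress of the state. A flow advances this interval, a crossing resets it, and a reversal of direction reflects it.

For admissible controls, the timing conditions of Sloth and Wisniewski hold exactly when this enclosure is preserved. They imply soundness at positive times for solutions without sliding or accumulating switches, provided that the initial clocks enclose the initial states. They are not necessary for soundness of an individual system.
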